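# The worst-case number of spurious atoms in $\ell_1$-norm minimization with a noise tolerance

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal with an $N$-term representation in a dictionary of mutual coherence at most $\mu$ is observed with noise of norm $\epsilon$, and the $\ell_1$-norm is minimized subject to a residual tolerance $\delta$. Known results exclude atoms outside the true support once $\delta$ is a suitable multiple of $\sqrt N\epsilon$. We ask how many such spurious atoms can appear when $\delta$ is smaller. Assuming $\mu(2N-1)<1$, we determine the worst case over all dictionaries and signals exactly, for every positive value of $\delta/\epsilon$. It is finite if and only if $\delta^2/\epsilon^2>(1-\mu(N-1))/(1-\mu(2N-1))$, and it is then given by an explicit formula. The same critical ratio occurs in explicit tight frames of $\Re^n$ with coherence $(1+o(1))/\sqrt n$, where at or below it the solution can have at least $n-2\sqrt n$ spurious atoms. We also give upper and lower bounds for dictionaries of bounded spectral norm when $\delta>\epsilon$, and the exact worst case for $\ell_1$-regularized least squares.**

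***Index Terms*—Basis pursuit denoising, $\ell_1$-norm minimization, mutual coherence, sparse representation, support identification, tight frame.**

## I. Introduction

Let $\Phi=[\phi_1\cdots\phi_m]\in\Re^{n\times m}$ be a dictionary whose columns, called atoms, have unit $\ell_2$-norm. Suppose that a signal $y^o=\Phi\alpha^o$ with few nonzero coefficients is observed, after corruption by noise, as $y\in\Re^n$. The two standard convex methods for representing $y$ sparsely are

$$\min_{\alpha\in\Re^m}\|\alpha\|_1\quad\text{subject to}\quad\|\Phi\alpha-y\|_2\le\delta \tag{1}$$

and

$$\min_{\alpha\in\Re^m}\|\Phi\alpha-y\|_2^2+\gamma\|\alpha\|_1\qquad(\gamma>0). \tag{2}$$

Both are meant to return few nonzeros. This paper is concerned with how many they do return. We write

$$\mathcal J^o:=\mathrm{supp}(\alpha^o),\qquad N:=|\mathcal J^o|\ge1,\qquad \epsilon:=\|y-y^o\|_2,$$

and we let $\sigma\le\epsilon$ be the distance from $y$ to $\mathrm{Span}(\Phi_{\mathcal J^o})$. An atom $\phi_j$ is *spurious* for $\alpha$ if $\alpha_j\ne0$ and $j\notin\mathcal J^o$. The dictionary has *coherence at most* $\mu$ if $|\phi_i^T\phi_j|\le\mu$ for all $i\ne j$. Two constants will appear throughout:

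$$a:=1-\mu(N-1),\qquad b:=1-\mu(2N-1)=a-\mu N.$$

The condition $b>0$ is the sharp coherence condition for stable recovery of $\alpha^o$ by (1) with $\delta\ge\epsilon$; see Cai, Wang, and Xu [3]. Stability does not limit the number of spurious atoms, however.

Conditions that exclude all spurious atoms were found by Donoho, Elad, and Temlyakov [4], Fuchs [8], and Tropp [13]. Tseng [14, Theorem 2] refined the condition in [4]. He showed that, if $b>0$ and $y\in\mathrm{Span}(\Phi)$, then solutions of (1) have no spurious atom whenever

$$\delta>\epsilon,\qquad \delta^2>\Big(1+\frac{aN}{b^2}\Big)\sigma^2. \tag{3}$$

When $\sigma=\epsilon$, this asks for a tolerance of more than $\sqrt N$ times the noise level. At the other extreme, Tseng's error bound for $\delta<\epsilon$ [14, Theorem 1] contains a constant that depends on the number of nonzeros of the solution, and this number is left unestimated. It is natural to ask what happens in between. How many spurious atoms can there be at a given ratio $\delta/\epsilon$?

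Bounds of order $N$ on the number of nonzeros in solutions of (2) are known under other hypotheses [1], [2], [6], [7], [16]; see [11] for a matrix analog. They involve either the spectral norm $\|\Phi\|_2$ or restricted isometry and sparse eigenvalue conditions. The spectral norm is large for highly overcomplete dictionaries, and coherence supplies the other conditions only when $\mu N$ is small. For example, the bound of Foucart [6, Theorem 5] for noisy data is at least $36N$, and it needs a restricted isometry of order exceeding $36N$.

In this paper we answer the question exactly for all $\mu$ and $N$ with $b>0$. Let $R:=\delta^2/\epsilon^2>0$. If $R\le a/b$, then the number of spurious atoms has no bound in terms of $\mu$, $N$, and $R$. If $R>a/b$, then its maximum, over all dictionaries of coherence at most $\mu$ and all signals, is the largest integer strictly less than

$$K^*(R):=\frac{(1-\mu)\,aN}{b\,(bR-a)}; \tag{4}$$

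see Theorem 1. For $1<R\le a/b$, the worst case instead grows linearly with $\|\Phi\|_2^2$; see Theorem 2. The transition also takes place inside a single, explicit tight frame of asymptotically minimal coherence. There the worst case is at least $n-2\sqrt n$ up to the critical ratio, and beyond it the worst case is asymptotic to (4) whenever (4) is large but $o(n)$; see Theorem 3 and Example 1. Theorem 4 gives the exact worst case for (2).

These results concern adversarial noise, and they count spurious coefficients regardless of size. Several ingredients of the proofs are known. The treatment of a single spurious atom follows the exact recovery arguments in [8], [13], [14]. Averaging many atoms is the idea behind the Johnson bound [10] in coding theory, and Gram matrices with constant off-diagonal entries serve as extremal examples in [3], [9]. The frames in Section V come from the Steiner construction of Fickus, Mixon, and Tremain [5].

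## II. Notations and Optimality Conditions

For an index set $\mathcal J$, the matrix $\Phi_{\mathcal J}$ consists of the atoms indexed by $\mathcal J$. We denote by $P$ the orthogonal projector onto $\mathrm{Span}(\Phi_{\mathcal J^o})$, so that $\sigma=\|(I-P)y\|_2$. The vector of ones is $\mathbf 1$. For $b>0$ and $K=1,2,\dots$, let

$$\Gamma_K:=\frac ab\Big(\mu+\frac{(1-\mu)a}{bK}\Big),\qquad R_K:=\frac ab\Big(1+\frac{(1-\mu)N}{bK}\Big). \tag{5}$$

Using $a=b+\mu N$, we find that

$$R_K=1+\frac Na\,\Gamma_K. \tag{6}$$

Note that $R_K$ decreases strictly to $a/b$ as $K\to\infty$. For $R>a/b$, the inequality $R<R_K$ is equivalent to $K<K^*(R)$.

The two lemmas in this section are standard. Lemma 1(a) follows from [14, Lemma 1(a)].

*Lemma 1:* Suppose that $\Phi$ has coherence at most $\mu$.

(a) $\|\Phi_{\mathcal J^o}c\|_2^2\ge(a/N)\|c\|_1^2$ for all $c\in\Re^N$.

(b) If $u$ is the average of $K$ distinct atoms, each multiplied by $\pm1$, then $\|u\|_2^2\le\mu+(1-\mu)/K$.

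*Proof:* Expanding the square gives $\|\Phi_{\mathcal J^o}c\|_2^2\ge(1+\mu)\|c\|_2^2-\mu\|c\|_1^2$, and $\|c\|_2^2\ge\|c\|_1^2/N$. This proves (a). Similarly, $K^2\|u\|_2^2\le K+K(K-1)\mu$, which proves (b). ■

We say that $\alpha$ is *stationary at level* $\lambda>0$ if its residual $r:=y-\Phi\alpha$ satisfies

$$|\phi_j^Tr|\le\lambda\quad\forall j,\qquad \phi_j^Tr=\lambda\,\mathrm{sign}(\alpha_j)\quad\forall j\in\mathrm{supp}(\alpha). \tag{7}$$

*Lemma 2:* The following results hold.

(a) $\alpha$ solves (2) if and only if it is stationary at level $\gamma/2$.

(b) If $\sigma<\delta<\|y\|_2$, then every solution of (1) is stationary at some level, and its residual has norm $\delta$.

(c) Suppose that $\alpha$ is stationary at level $\lambda$ and that the atoms with $|\phi_j^Tr|=\lambda$ are linearly independent. Then $\alpha$ is the unique solution of (1) with $\delta=\|r\|_2$, and of (2) with $\gamma=2\lambda$.

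*Proof:* (a). This is the subgradient condition for (2).

(b). Since $\delta>\sigma$, the convex program (1) is strictly feasible and so has a Lagrange multiplier [12, Theorems 28.2 and 28.3]. Since $\delta<\|y\|_2$, every solution is nonzero, which forces the multiplier to be positive. Hence the constraint is active and (7) holds for some $\lambda>0$.

(c). Let $\alpha'$ be feasible for (1), with residual $r'$. By (7) and $\|r'\|_2\le\|r\|_2$,

$$\lambda\|\alpha'\|_1\ge r^T\Phi\alpha'=r^Ty-r^Tr'\ge r^Ty-\|r\|_2^2=\lambda\|\alpha\|_1.$$

Thus $\alpha$ is optimal. If $\alpha'$ is also optimal, both inequalities are tight. Then $r'=r$, and $\alpha'$ uses only atoms with $|\phi_j^Tr|=\lambda$, so $\alpha'=\alpha$. By strict convexity, all solutions of (2) have the same residual and hence the same $\ell_1$-norm. They therefore solve (1) and equal $\alpha$. ■

## III. Spurious Atoms from $\ell_1$-Norm Minimization

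The next lemma is the source of all our upper bounds. It allows the spurious atoms to be linearly dependent, as they may be when there are more than $1/\mu$ of them.

*Lemma 3:* Suppose that $\Phi$ has coherence at most $\mu$ and that $b>0$. If $\alpha$ is stationary at level $\lambda$, has residual $r$, and has at least $K\ge1$ spurious atoms, then

$$\lambda^2<\Gamma_K\sigma^2,\qquad \|r\|_2^2<\frac Na\lambda^2+\sigma^2. \tag{8}$$

*Proof:* Let $w:=(I-P)r$ and $\theta:=\mu N/a$, so that $1-\theta=b/a>0$. For a nonempty set $\mathcal S$ of indices of spurious atoms, let

$$u:=\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\mathrm{sign}(\alpha_j)\phi_j.$$

By (7), $u^Tr=\lambda$. Write $Pu=\Phi_{\mathcal J^o}c$ and $\omega:=\|c\|_1$. Since $\mathcal S$ is disjoint from $\mathcal J^o$, Lemma 1(a) yields

$$\frac aN\omega^2\le\|Pu\|_2^2=u^T\Phi_{\mathcal J^o}c\le\mu\omega. \tag{9}$$

Hence $\omega\le\theta$. Also, (7) gives $(Pu)^Tr\le\lambda\omega$, so that

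$$u^Tw=u^Tr-(Pu)^Tr\ge\lambda(1-\omega)>0. \tag{10}$$

First, take $\mathcal S$ to be a singleton. Then (10) shows that $w\ne0$ and that $\alpha_j\phi_j^Tw>0$ for every spurious atom $\phi_j$. Since $w$ is orthogonal to the atoms in $\mathcal J^o$,

$$\sigma\|w\|_2\ge w^Ty=\|w\|_2^2+\sum_{j\notin\mathcal J^o}\alpha_j\phi_j^Tw>\|w\|_2^2.$$

Thus

$$\|w\|_2<\sigma. \tag{11}$$

Next, take $|\mathcal S|=K$ and let $U:=\mu+(1-\mu)/K$. By Lemma 1(b) and (9), $\|(I-P)u\|_2^2\le U-a\omega^2/N$. Since $u^Tw=((I-P)u)^Tw$, the Cauchy–Schwarz inequality and (10) give

$$\lambda^2\le\psi(\omega)\|w\|_2^2,\qquad\text{where}\quad \psi(\omega):=\frac{U-a\omega^2/N}{(1-\omega)^2}.$$

We have $\psi'(\omega)=2(U-a\omega/N)/(1-\omega)^3$. This is positive on $[0,\theta]$, because $a\theta/N=\mu<U$. Therefore

$$\psi(\omega)\le\psi(\theta)=\frac{a^2}{b^2}\Big(\frac{\mu b}a+\frac{1-\mu}K\Big)=\Gamma_K.$$

Together with (11), this proves the first inequality in (8).

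Finally, write $Pr=\Phi_{\mathcal J^o}c'$. By (7) and Lemma 1(a),

$$\|Pr\|_2^2=r^T\Phi_{\mathcal J^o}c'\le\lambda\|c'\|_1\le\lambda\sqrt{N/a}\,\|Pr\|_2.$$

Hence $\|Pr\|_2^2\le N\lambda^2/a$. Adding $\|w\|_2^2$ and using (11) proves the second inequality. ■

The following construction is the source of all our lower bounds.

*Lemma 4:* Assume $b>0$ and $0\le\nu\le\mu$. Let $\mathcal J^o$ and $\mathcal S$ be disjoint index sets of sizes $N$ and $K\ge1$. Suppose that, possibly after negating some atoms, $\Phi_{\mathcal J^o\cup\mathcal S}$ has Gram matrix

$$G=\nu\mathbf 1\mathbf 1^T+\begin{bmatrix}(1+\mu)I-(\mu+\nu)\mathbf 1\mathbf 1^T&0\\0&B\end{bmatrix}, \tag{12}$$

where $B\in\Re^{K\times K}$ is positive definite and $B\mathbf 1=\tau\mathbf 1$. Suppose also that either $\Phi$ has no other atoms, or else $\nu=\mu$ and $\Phi$ has coherence at most $\mu$. Let $x:=a/N-\nu$ and $z:=\tau/K$. Then, for every $R$ with

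$$0<R<\Big(1+\frac\nu x\Big)\Big(1+\frac zx\Big), \tag{13}$$

there exist $\alpha^o$ with support $\mathcal J^o$ and $y$ with $\epsilon=\sigma>0$ such that (1) with $\delta^2=R\epsilon^2$ has a unique solution, whose support is $\mathcal J^o\cup\mathcal S$. This vector is also the unique solution of (2) for

$$\frac{\gamma^2}4=\Big(\nu+\frac{xz}{x+z}\Big)R\epsilon^2. \tag{14}$$

The ratio $\min_{j\in\mathcal J^o}|\alpha^o_j|/\epsilon$ can be made arbitrarily large.

*Proof:* We have $x\ge b/N>0$ and $z>0$. Each eigenvalue of the upper left block in the brackets of (12) is either $1+\mu$ or $Nx$. Hence $G$ is positive definite.

Let $f$ and $u$ be the averages of the atoms in $\mathcal J^o$ and in $\mathcal S$, respectively. By (12), for $i\in\mathcal J^o$ and $j\in\mathcal S$,

$$\phi_i^Tf=\nu+x,\qquad \phi_i^Tu=\phi_j^Tf=\nu,\qquad \phi_j^Tu=\nu+z.$$

Define

$$r:=zf+xu,\qquad\lambda:=xz+\nu(x+z).$$

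Then $\phi_j^Tr=\lambda$ for all $j\in\mathcal J^o\cup\mathcal S$, and consequently $\|r\|_2^2=\lambda(x+z)$. If there is any other atom $\phi_j$, then $\nu=\mu$ and $|\phi_j^Tr|\le\mu(x+z)<\lambda$.

For $\beta,\eta>0$, let $y:=r+\beta f+\eta u$. Let $\alpha$ have entries $\beta/N$ on $\mathcal J^o$, entries $\eta/K$ on $\mathcal S$, and zeros elsewhere. Its residual is $r$, so it is stationary at level $\lambda$. By Lemma 2(c), it is the unique solution of (1) with $\delta^2=\lambda(x+z)$, and of (2) with $\gamma=2\lambda$.

The inner products above show that $Pu=\nu f/(\nu+x)$. Hence

$$\|(I-P)u\|_2^2=\nu+z-\frac{\nu^2}{\nu+x}=\frac\lambda{\nu+x}.$$

Take $y^o:=Py$. This is a multiple of $f$ with coefficient greater than $\beta$, so $\alpha^o$ has support $\mathcal J^o$ and its nonzero entries exceed $\beta/N$. Since $y-y^o=(x+\eta)(I-P)u$, we have $\epsilon=\sigma>0$ and

$$\frac{\delta^2}{\epsilon^2}=\frac{(x+\nu)(x+z)}{(x+\eta)^2}.$$

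As $\eta$ ranges over $(0,\infty)$, this ratio takes every value in (13). Equation (14) follows from $\lambda^2=\delta^2\lambda/(x+z)$. The value of $\epsilon$ does not depend on $\beta$, which is arbitrary. ■

We now state the main result.

*Theorem 1:* Let $\mu\ge0$, $N\ge1$, and $K\ge1$, and assume $\mu(2N-1)<1$.

(a) If $\Phi$ has coherence at most $\mu$, $\delta>0$, and $\delta^2\ge R_K\sigma^2$, then every solution of (1) has fewer than $K$ spurious atoms.

(b) For every $R\in(0,R_K)$, there exist a dictionary of coherence at most $\mu$ in $\Re^{N+K}$, a vector $\alpha^o$ with $N$ nonzeros, and $y$ with $\epsilon=\sigma>0$, such that (1) with $\delta^2=R\epsilon^2$ has a unique solution, and this solution has $K$ spurious atoms.

Consequently, when $\delta^2=R\epsilon^2>0$, the worst-case number of spurious atoms is unbounded if $R\le a/b$ and equals $\lceil K^*(R)\rceil-1$ if $R>a/b$.

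*Proof:* (a). If $\delta\ge\|y\|_2$, the only solution is $0$. Suppose $\delta<\|y\|_2$. Since $R_K>1$ and $\delta>0$, we have $\delta>\sigma$. By Lemma 2(b), each solution is stationary at some level $\lambda$ and has residual norm $\delta$. If it had $K$ or more spurious atoms, then (8) and (6) would give

$$\delta^2<\frac Na\lambda^2+\sigma^2<\Big(\frac Na\Gamma_K+1\Big)\sigma^2=R_K\sigma^2,$$

a contradiction.

(b). Let $G$ be given by (12) with $\nu=\mu$ and $B=(1-\mu)I$. It is positive definite, its diagonal entries are $1$, and its other entries are $\pm\mu$. Thus $\Phi:=G^{1/2}$ is a dictionary of coherence at most $\mu$. Here $x=b/N$ and $z=(1-\mu)/K$, so the right-hand side of (13) equals $R_K$. Now apply Lemma 4.

The final assertion follows from (a), (b), $\sigma\le\epsilon$, and the remarks after (6). ■

The following comments relate Theorem 1 to earlier work.

1. For $K=1$, a direct calculation gives
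$$R_1=1+\frac{aN}{b^2}-\frac{\mu^2N^2}{b^2}.$$
Thus Theorem 1 lowers the constant in (3) to its optimal value. It also dispenses with the assumptions $\delta>\epsilon$ and $y\in\mathrm{Span}(\Phi)$.

2. The factor $\sqrt N$ in (3) is needed only to remove the last few spurious atoms. If $\mu N\le\frac14$, then $a/b\le\frac32$ and $b>\frac12$, so $K^*(4)\le1.2N$. Hence, for $\delta\ge2\epsilon>0$, every solution has fewer than $2.2N$ nonzeros. By comparison, the coherence estimate supplies the restricted isometry in [6, Theorem 5] only if $\mu N<1/36$, and the resulting bound is at least $36N$.

3. For $N=25$ and $\mu=.01$, the worst case is $0$ at $\delta=8.6\epsilon$, $28$ at $\delta=2\epsilon$, and $95$ at $\delta=1.5\epsilon$. It is unbounded at $\delta=1.22\epsilon$. For all $\mu$ and $N$, the customary choice $\delta=\epsilon$ lies in the unbounded range. By the last assertion of Lemma 4, a lower bound on the true coefficients would not change this.

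4. The error bound in [14, Theorem 1] for $\delta<\epsilon$ involves pseudo-inverses of up to $\|\alpha\|_0+N$ atoms, where $\alpha$ solves (1) and $\|\alpha\|_0$ is its number of nonzeros. If $\delta^2\ge R_K\sigma^2$ and $\delta>0$, which is compatible with $\delta<\epsilon$, then Theorem 1(a) bounds this number a priori by $2N+K-1$. If $\sigma=\epsilon$ and $0<\delta<\epsilon$, then Theorem 1(b) shows that no bound in terms of $\mu$, $N$, and $\delta/\epsilon$ exists.

5. The assumption $\mu(2N-1)<1$ cannot be relaxed. For fixed $N$ and $K$, we have $R_K\to\infty$ as $\mu\uparrow1/(2N-1)$. Thus, if the coherence is only known to be at most $1/(2N-1)$, the number of spurious atoms is unbounded at every ratio $\delta/\epsilon$.

## IV. Spurious Atoms When the Spectral Norm Is Bounded

For $\mu>0$, the dictionaries in Theorem 1(b) have $\|\Phi\|_2\to\infty$ as $K\to\infty$. The next theorem shows that this growth is necessary when $R>1$, and it finds the rate. Part (a) is of the type in [2, Theorem 7.2], with a constant that part (b) shows to be asymptotically optimal for $1<R\le a/b$.

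*Theorem 2:* Assume $\mu(2N-1)<1$, $R>1$, and $\Lambda\ge2$, and let

$$\nu_R:=\frac aN\Big(1-\frac1R\Big).$$

(a) If $\Phi$ has coherence at most $\mu$, $\|\Phi\|_2^2\le\Lambda$, $\delta>0$, and $\delta^2\ge R\sigma^2$, then every solution of (1) has fewer than $\Lambda/\nu_R$ spurious atoms.

(b) If $K$ is a positive integer with $R<R_K$ and $K\le(\Lambda-2)/\nu_R$, then the dictionary in Theorem 1(b) can be chosen to satisfy $\|\Phi\|_2^2\le\Lambda$.

*Proof:* (a). Suppose that a solution has $K\ge1$ spurious atoms. Then $\sigma<\delta<\|y\|_2$, so the solution is stationary at some level $\lambda$ and $\|r\|_2=\delta$. By (8), $\delta^2<N\lambda^2/a+\delta^2/R$, that is, $\lambda^2>\nu_R\delta^2$. On the other hand, (7) gives $K\lambda^2\le\|\Phi^Tr\|_2^2\le\Lambda\delta^2$. Hence $K<\Lambda/\nu_R$.

(b). Take $\nu:=\min\{\mu,\nu_R\}$ and $B:=(1-\nu)I$ in (12), and let $\Phi:=G^{1/2}$. This dictionary has coherence at most $\mu$. Every absolute row sum of $G$ is at most $1+\mu N+\nu K\le2+\nu_RK\le\Lambda$, so $\|\Phi\|_2^2\le\Lambda$. If $\nu=\mu$, then the right-hand side of (13) is $R_K>R$. If $\nu=\nu_R$, then $1+\nu/x=R$, so (13) again holds. Lemma 4 completes the proof. ■

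For $1<R\le a/b$, the condition $R<R_K$ holds for all $K$. The worst case then lies between $\lfloor(\Lambda-2)/\nu_R\rfloor$ and $\Lambda/\nu_R$; we do not determine it exactly. For $R>a/b$, it is less than $K^*(R)$ however large $\Lambda$ is. A tight frame has $\|\Phi\|_2^2=m/n$, so the ratio $a/b$ marks the point at which the redundancy of the frame drops out of the bound. For $R\le1$, Theorem 1(b) with $\mu=0$ shows that even orthonormal bases admit no bound.

## V. Spurious Atoms in Tight Frames

So far the dictionary has been allowed to depend on $K$ and $R$. We now exhibit the transition in fixed overcomplete dictionaries.

Consider $n$ points and a family of subsets, called lines, with three properties: each line contains $d\ge3$ points, each point lies on $k\ge2$ lines, and two lines share at most one point. Suppose that a Hadamard matrix of order $d+1$ exists. Normalize its first row to be all ones and delete that row, obtaining $H\in\{\pm1\}^{d\times(d+1)}$. Distinct columns of $H$ have inner product $-1$. Its rows are orthogonal, and each has $(d+1)/2$ entries of either sign.

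For each line, form $d+1$ atoms by placing $H/\sqrt d$ in the coordinates indexed by the points of the line, with zeros elsewhere. Two atoms on the same line have inner product $-1/d$. Two atoms on different lines have inner product $0$ or $\pm1/d$. The resulting dictionary satisfies

$$\mu=\frac1d,\qquad\Phi\Phi^T=\frac{k(d+1)}d\,I.$$

We call it a *Steiner-type frame*. When every two lines meet, it is a real Steiner equiangular tight frame [5].

For such a frame and a given $N$, let $F(R)$ be the largest number of spurious atoms in a solution of (1), over all $\alpha^o$ with $N$ nonzeros and all $y$ and $\delta$ with $\delta^2=R\epsilon^2>0$. The condition $b>0$ now reads $N\le(d-1)/2$.

*Theorem 3:* Let $\Phi$ be a Steiner-type frame, let $1\le N\le(d-1)/2$, and let $D:=(d-1)(k-1)$.

(a) If $0<R\le a/b$, then $F(R)\ge D$.

(b) If $R>a/b$ and $K^*:=K^*(R)$, then

$$\Big(1-\frac1{k-1}\Big)\frac{K^*D}{K^*+D}-2<F(R)<K^*. \tag{15}$$

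If in addition $K^*\le2k-1$, then $F(R)=\lceil K^*\rceil-1$.

*Proof:* Fix a point $p$. On each of the $k$ lines through $p$, half of the atoms have entry $\sqrt\mu$ at $p$ and half have entry $-\sqrt\mu$. Call these the first and the second type, and negate the atoms of the second type. Two atoms on different lines through $p$ now have inner product $\mu$. Two atoms on the same line through $p$ have inner product $-\mu$ if their types agree, and $\mu$ otherwise.

Let $\mathcal J^o$ consist of $N$ atoms of the first type on one line through $p$. Given integers $1\le t\le(d-1)/2$ and $1\le l\le k-1$, let $\mathcal S$ consist of $t$ atoms of each type from each of $l$ other lines through $p$. Then $K=2tl$, and the Gram matrix has the form (12) with $\nu=\mu$. The matrix $B$ is block diagonal, with blocks

$$(1+\mu)I-\mu(ss^T+\mathbf 1\mathbf 1^T)\in\Re^{2t\times2t},$$

where $s\in\{\pm1\}^{2t}$ records the types. Since $s^T\mathbf 1=0$, each block has eigenvalue

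$$\tau:=1+\mu-2t\mu\ge2\mu>0$$

on $\mathbf 1$ and $s$, and eigenvalue $1+\mu$ on their orthogonal complement. Thus Lemma 4 applies, and

$$F(R)\ge K\qquad\text{whenever}\qquad0<R<\frac ab\Big(1+\frac{\tau N}{bK}\Big). \tag{16}$$

(a). Take $t=(d-1)/2$ and $l=k-1$ in (16).

(b). The upper bound follows from Theorem 1. For $R>a/b$, the condition in (16) is equivalent to

$$K<\frac{\tau}{1-\mu}K^*=\Big(1-\frac{2(t-1)}{d-1}\Big)K^*. \tag{17}$$

Let $L:=K^*D/(K^*+D)$, so that $0<L<D$ and $L=(1-L/D)K^*$. Choose

$$t:=\Big\lceil\frac L{2(k-1)}\Big\rceil,\qquad l:=\Big\lfloor\frac L{2t}\Big\rfloor.$$

Since $(d-1)/2$ is an integer, we have $1\le t\le(d-1)/2$, and clearly $l\le k-1$. From $2(t-1)(k-1)<L$ we obtain

$$2tl\le L=\Big(1-\frac LD\Big)K^*<\Big(1-\frac{2(t-1)}{d-1}\Big)K^*.$$

Thus (17) holds and $F(R)\ge2tl$, the case $l=0$ being trivial. Since $2tl>L-2t>L-L/(k-1)-2$, this proves (15).

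When $t=1$ we have $B=(1-\mu)I$, and this remains true if atoms are removed from $\mathcal S$. Hence Lemma 4 gives $F(R)\ge K$ for every positive integer $K\le2(k-1)$ with $K<K^*$. If $K^*\le2k-1$, this includes $K=\lceil K^*\rceil-1$ unless that number is $0$, and the last assertion follows. ■

*Example 1:* Let $q\ge4$ be a power of $2$, and let $X$ be a set of $q-1$ elements of the field $\mathbb F_q$. Take the points to be $X\times\mathbb F_q$ and the lines to be the graphs of the $q^2$ affine functions on $X$. Use the Sylvester–Hadamard matrix of order $q$. Then $d=q-1$, $k=q$, and

$$n=q(q-1),\qquad m=q^3,\qquad\mu=\frac1{q-1}=\frac{1+o(1)}{\sqrt n}\quad\text{as }q\to\infty.$$

By the Welch bound [15], this coherence is asymptotically the least possible.

For every $N\le(q-2)/2$ and $0<R\le a/b$, Theorem 3(a) gives

$$F(R)\ge(q-1)(q-2)\ge n-2\sqrt n,$$

and the solution that exhibits this bound is unique. On the other hand, if $\mu N\le\frac14$ and $R\ge(1+\kappa)a/b$ with $\kappa>0$, then

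$$F(R)<\frac{2N}\kappa\le\frac{\sqrt n}{2\kappa}.$$

So, for $\mu N\le\frac14$, any fixed relative increase of $\delta$ past the critical value reduces the worst case from nearly $n$ to $O(\sqrt n)$. Finally, (15) shows that $F(R)/K^*(R)\to1$ whenever $K^*(R)\to\infty$ and $K^*(R)=o(n)$.

## VI. Spurious Atoms from $\ell_1$-Regularized Least Squares

The same two lemmas settle the corresponding question for (2).

*Theorem 4:* Let $\mu\ge0$, $N\ge1$, and $K\ge1$, and assume $\mu(2N-1)<1$.

(a) If $\Phi$ has coherence at most $\mu$ and $\gamma^2\ge4\Gamma_K\sigma^2$, then every solution of (2) has fewer than $K$ spurious atoms.

(b) For every $\Gamma\in(0,\Gamma_K)$, there exist a dictionary of coherence at most $\mu$, a vector $\alpha^o$ with $N$ nonzeros, and $y$ with $\epsilon=\sigma>0$, such that (2) with $\gamma^2=4\Gamma\epsilon^2$ has a unique solution, and this solution has $K$ spurious atoms.

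*Proof:* Part (a) follows from Lemma 2(a) and the first inequality in (8). For (b), use the dictionary in the proof of Theorem 1(b), for which $\nu=\mu$, $x=b/N$, and $z=(1-\mu)/K$. We have

$$\Big(\mu+\frac{xz}{x+z}\Big)R_K=\frac{x+\mu}x\Big(\mu+\frac{z(x+\mu)}x\Big)=\Gamma_K.$$

Hence, as $R$ ranges over $(0,R_K)$, the quantity $\gamma^2/(4\epsilon^2)$ in (14) ranges over $(0,\Gamma_K)$. ■

Fuchs [8, Theorem 4] excludes spurious atoms when $\gamma/2>(a/b)\epsilon$. Since $\Gamma_1=(a/b)^2(1-\mu^2N/a)$, the case $K=1$ of Theorem 4 gives the optimal form of that condition. Letting $K\to\infty$ shows that, for $\epsilon>0$, the worst-case number of spurious atoms in (2) is finite if and only if

$$\frac\gamma2>\sqrt{\frac{\mu a}b}\;\epsilon.$$

This threshold is smaller than that of Fuchs by the factor $\sqrt{\mu b/a}$.
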